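# A Converse to Optional Stopping for a Class of Linear Probabilistic Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial martingale of a probabilistic loop is a *sound* invariant if its expected value at termination equals its initial value. Schreuder, Winkler, Kovács and Ong derive soundness from the existence of an integrable dominating function, a precondition they call **dui**. We ask which sound invariants **dui** misses, and which loops have an invariant whose expected final value is finite but wrong.

We answer both questions for almost surely terminating linear loops under three assumptions. Each eigenvalue is a root of unity or has modulus less than 1, the independent samples have bounded densities and finite moments, and the guard is a conjunction of affine inequalities. For these loops, soundness is equivalent to **dui**. A finite but wrong expected value occurs exactly when the runtime has an infinite moment and the guard asymptotically reduces to a Weyl chamber of a finite reflection group. The offending invariant is then unique up to scaling and adding sound invariants. Its coefficients may be periodic in the step counter if a root of unity other than 1 is an eigenvalue. Three examples show that the equivalence fails for irrational rotations, for discrete samples and for disjunctive guards.

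## 1 Introduction

Martingale-based analysis of a probabilistic loop has two stages. Linear algebra produces a polynomial $M$ whose expected value is preserved by each iteration. The Optional Stopping Theorem (OST) then transfers this property to the runtime $T$, giving $\mathbb E(M_T)=M_0$. The second stage needs a precondition, and increasingly general ones have been proposed [1, 2, 3]. In this paper we determine exactly when the second stage succeeds for a large class of linear loops.

**Problem setting.** The precondition **dui** of [1] asks that $\sup_k|M_{\min(k,T)}|$ be integrable. An invariant without **dui** can behave in three ways. The identity $\mathbb E(M_T)=M_0$ may hold anyway, through cancellation. The expectation may not exist. Or it may exist and have the wrong value, as in the gambler's doubling strategy [1, Example 1]. The last case is the most dangerous, because all quantities in the false identity are finite. We ask which of these cases occur in linear loops.

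```
x := 1;  y := 1;  acc := 0;  k := 0
while x > 0 and y > 0 do
    k := k + 1
    n1 ~ Normal(0,1);  n2 ~ Normal(0,1)
    x := x + n1
    y := y + ρ·n1 + sqrt(1 − ρ²)·n2
    acc := acc + y
```
*Figure 1: A linear loop with a parameter $-1<\rho<1$.*

The answer is sensitive to the parameters. For $\rho=-1/2$, the loop in Figure 1 has the invariant $xy(x+y)$, whose expected final value is finite and smaller than its initial value. For $\rho=-0.49$, every polynomial invariant that is integrable at termination is sound, whatever its degree. The exceptional parameters are exactly $\rho=-\cos(\pi/m)$ for $m=2,3,\dots$

**Our approach.** We give each invariant a *weight* $w$, such that its typical size after $n$ steps is $n^{w/2}$. A run that ends at a time of order $n$ has a good chance of ending with $|M_T|$ of this size, unless the leading part of $M$ vanishes on the boundary of the guard. Such vanishing forces the reflections in the boundary to generate a finite group. Even then, the overshoot across the boundary leaves $|M_T|$ of size $n^{(w-1)/2}$. This is still too large to be integrable, except when the guard is a single chamber of the group and $M$ has the least possible weight.

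**Our contributions.** Our main results concern almost surely terminating loops that satisfy the three assumptions in the abstract (Definition 1). Detailed proofs are in the appendix.

- We prove that every sound polynomial invariant satisfies **dui** (Theorem 1). No sign condition is needed, and soundness is assumed at one initial state only. Hence no valid precondition for the OST accepts more invariants on this class.
- We classify the invariants that are integrable at termination but unsound (Theorem 2). If the loop fails an explicit Weyl chamber condition, integrability of $M_T$ alone gives the conclusion of the OST.
- We show that each of the three assumptions is needed for Theorem 1 (Theorem 3).

## 2 Linear Loops and Invariants

**Definition 1 (Admissible Loops).** A *linear loop* has a fixed initial state $\vec x^{[0]}$, a guard $\phi$ and the update
$$\vec x^{[k+1]}=A\vec x^{[k]}+\vec b+B\vec r^{[k+1]},$$
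where the sample vectors $\vec r^{[k]}$ are i.i.d. It is *admissible* if

- **(A1)** every eigenvalue of $A$ is a root of unity or has modulus less than 1;
- **(A2)** the components of $\vec r^{[k]}$ are independent, and each has a bounded density and finite moments of all orders;
- **(A3)** $\phi$ is a finite conjunction of inequalities $\ell(\vec x)\ge0$ or $\ell(\vec x)>0$ with $\ell$ affine.

The loops of [1] have all eigenvalues in the closed unit disc. Among those, (A1) covers all triangular matrices and, by Kronecker's theorem, all integer matrices. Condition (A2) allows uniform and normal distributions and their finite mixtures.

We absorb the mean of the samples into $\vec b$, so that $\mathbb E(\vec r^{[k]})=0$. The runtime is $T=\inf\{k:\neg\phi(\vec x^{[k]})\}$, and we let the recursion continue after $T$. We write $\mathcal F_k$ for the $\sigma$-algebra generated by the first $k$ sample vectors. We call $T$ *heavy* if one of its moments is infinite. Fix $q\ge1$ such that all eigenvalues of modulus 1 are $q$-th roots of unity.

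**Definition 2 (Invariants).** An *invariant* is a process $M_k=p(\vec x^{[k]},k)$, where $p$ is a polynomial in $(\vec x,k)$ on each residue class of $k$ modulo $q$, and
$$\mathbb E\,p(A\vec x+\vec b+B\vec r^{[1]},k+1)=p(\vec x,k)\qquad\text{for all }\vec x,k.$$
For an almost surely terminating loop, we say that $M$

- is *integrable* if $\mathbb E|M_T|<\infty$;
- is *sound* if it is integrable and $\mathbb E(M_T)=M_0$;
- satisfies **dui** if $\mathbb E\sup_k|M_{\min(k,T)}|<\infty$.

The step-wise polynomial invariants of [1] are invariants in this sense, and for $q=1$ the two notions agree. In general, the periodic coefficients can be removed by adding program variables that record $k\bmod q$. By [1, Theorem 1], **dui** implies soundness.

**Example 1.** Start from $x=1$ and add standard normal samples while $x>0$. Given that a standard normal variable exceeds a level $h\ge0$, its expected excess is at most $\sqrt{2/\pi}$. So the invariant $x$ is integrable. It is unsound, since $x^{[T]}\le0$.

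## 3 Weights and the Guard Cone

**A normal form.** Split the state space as $V_c\oplus V_s$, according to whether the eigenvalues have modulus 1 or less than 1. Subscripts $c$ and $s$ denote the two components. On $V_c$ we have $A=Se^N$, where $S^q=I$, $N$ is nilpotent and $SN=NS$. Put
$$\xi_k=S^{-k}(B\vec r^{[k]})_c,\qquad Y_0=0,\qquad Y_{k+1}=e^NY_k+\xi_{k+1},\qquad W_k=\vec x^{[k]}_s .$$
Then
$$\vec x^{[k]}=\mathbb E(\vec x_c^{[k]})+S^kY_k+W_k,\tag{1}$$
and the first term is a polynomial in $k$ on each residue class.

Let $U_0$ be the linear span of the supports of the $\xi_k$, and let $U=\sum_{j\ge0}N^jU_0$. Then $Y_k\in U$. Choose Jordan coordinates $y_{a,j}$ for $N$ on $U$, with $1\le a\le d$ and $0\le j\le h_a$, such that
$$y_{a,0}\circ N=0,\qquad y_{a,j}\circ N=y_{a,j-1}.$$
Write $z=(y_{1,0},\dots,y_{d,0})$ and $Z_k=z(Y_k)=\sum_{i\le k}z(\xi_i)$. Thus $Z$ is a centred random walk whose step laws have period $q$, and $y_{a,j}(Y_k)$ behaves like a $j$-fold integral of its $a$-th component.

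Since $U=U_0+NU$, the matrix $\Gamma=q^{-1}\mathrm{Cov}(Z_q)$ is positive definite. We give $\mathbb R^d$ the inner product with matrix $\Gamma^{-1}$. Angles, reflections and the Laplacian $\Delta=\sum_{a,b}\Gamma_{ab}\partial_{z_a}\partial_{z_b}$ refer to this inner product.

**Weights.** The time variable $t$ has weight 2, and $y_{a,j}$ has weight $2j+1$. The *weight* of a polynomial in $(t,y)$ is its weighted degree. Its *leading form* is its homogeneous part of highest weight. Put
$$L=\partial_t+\tfrac12\Delta+\sum_{a,\;j\ge1}y_{a,j-1}\,\partial_{y_{a,j}} .$$

**Lemma 1 (Leading Forms).** Every invariant of an admissible loop has the form $M_k=p_{k\bmod q}(k,Y_k)$ for polynomials $p_0,\dots,p_{q-1}$. Unless they are all zero, these polynomials have a common leading form $P$, and $LP=0$.

We call $P$ the leading form of $M$, and its weight the weight of $M$. Constants have weight 0.

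**Lemma 2 (Domination).** For an admissible loop, let $H_k=\sqrt k+\max_{i\le k}|\xi_1+\dots+\xi_i|$. Then $|y_{a,j}(Y_k)|\le Ck^jH_k$, and
$$\mathbb E(H_\sigma^s)\le C_s\,\mathbb E(\sigma^{s/2})$$
for all $s>0$ and all finite stopping times $\sigma$. In particular, an invariant of weight $w$ satisfies **dui** if $T$ is finite and $\mathbb E(T^{w/2})<\infty$.

Both lemmas are proved in Appendix A.

**Definition 3 (Walls).** A *wall* consists of an inequality $\ell$ of the guard and a residue class modulo $q$. By (1), for $k$ in this class,
$$\ell(\vec x^{[k]})=g(k)+f(Y_k)+f'(W_k),$$
with a polynomial $g$ and linear forms $f,f'$. The wall is *critical of order $j$* if $f\ne0$ has weight $2j+1$ and $\deg g\le j$. Its *form* is then the leading form $F=\sum_a\nu_ay_{a,j}$ of $f$. Its *normal* is the linear form $\nu(z)=\sum_a\nu_az_a$ on $\mathbb R^d$.

Critical walls are those where the accumulated randomness outgrows the drift. Let $K\subseteq\mathbb R^d$ be the open cone on which the normals of all critical walls are positive. Let $K_0\supseteq K$ be defined in the same way from the walls of order 0. A *facet normal* is a normal of order 0 that vanishes on a facet of $K_0$.

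The *mirrors* of a finite group generated by orthogonal reflections are the hyperplanes fixed by its reflections. A *Weyl chamber* is a connected component of the complement of the mirrors.

**Definition 4 (Coxeter Loops).** An admissible loop is a *Coxeter loop* if $K=K_0$ and this cone is a Weyl chamber of a nontrivial finite reflection group.

**Remark 1.** By Coxeter's theorem [18], a nonempty open polyhedral cone other than $\mathbb R^d$ is a Weyl chamber exactly when, for any two of its facets, the inward normals have cosine $-\cos(\pi/l)$ for some integer $l\ge2$. Here the cosine of $\nu$ and $\nu'$ is the correlation of $\nu(Z_q)$ and $\nu'(Z_q)$. Definition 4 therefore depends on the samples only through their means and variances.

## 4 Sound and Unsound Invariants of Linear Programs

**Theorem 1 (Necessity of dui).** Consider an admissible loop that terminates almost surely. For an invariant $M$ of weight $w$, the following are equivalent:

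1. $M$ is sound;
2. $M$ satisfies **dui**;
3. $\mathbb E(T^{w/2})<\infty$.

In particular, if one invariant of weight $w$ is sound, then so is every invariant of weight at most $w$.

We next construct the exceptional invariant of a Coxeter loop. Let the group have $m$ mirrors. For each mirror take the unit linear form that vanishes on it and is positive on $K$, and let $\psi$ be the product of these forms. The polynomial $\psi$ is harmonic. Let $\kappa_k$ be the formal cumulant series of $Z_k$, and put
$$\Psi_k=\big(e^{-\kappa_k(\nabla)}\psi\big)(Z_k).$$

To see that $\Psi$ satisfies Definition 2, extend $z$ linearly to $V_c$ and set $\zeta(\vec x,k)=z\big(A^{-k}(\vec x_c-\mathbb E\vec x_c^{[k]})\big)$. Then $\zeta(\vec x^{[k]},k)=Z_k$. From any state, step $k+1$ adds $z(\xi_{k+1})$ to $\zeta$. Averaging a polynomial over this increment applies the operator $e^{\kappa_{k+1}(\nabla)-\kappa_k(\nabla)}$, which gives the required identity. On each residue class, $\kappa_k(\nabla)$ is $k\Delta/2$ plus terms that are affine in $k$ and lower the weight. Hence $\Psi$ has weight $m$ and leading form $e^{-t\Delta/2}\psi=\psi$.

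**Theorem 2 (Integrable but Unsound Invariants).** Consider an admissible loop that terminates almost surely.

1. If it is not a Coxeter loop, or if $T$ is not heavy, then every integrable invariant is sound.
2. If it is a Coxeter loop with $m$ mirrors and $T$ is heavy, then $\Psi$ is integrable and $\mathbb E(\Psi_T)<\Psi_0$. The sound invariants are those of weight less than $m$. The integrable invariants are those of the form $\lambda\Psi+M'$ with $\lambda\in\mathbb R$ and $M'$ sound.

Both theorems follow from the next four lemmas, which are proved in Appendix C. In all four, the loop is admissible, $T$ is almost surely finite and heavy, and $M$ is an invariant of weight $w\ge1$ with leading form $P$. Appendix B shows that $K_0\neq\emptyset$ and $K\ne\mathbb R^d$ in this situation.

**Lemma 3 (Exits at Full Size).** Let $M$ be integrable. If $K\ne K_0$, or if some facet normal does not divide $P$, then $\mathbb E(T^{w/2})<\infty$.

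**Lemma 4 (Overshoot).** Let $M$ be integrable. If some facet normal divides $P$, then $\mathbb E(T^{(w-1)/2})<\infty$.

**Lemma 5 (Reflections).** Suppose that $K=K_0$ and that every facet normal divides $P$. Then the reflections in the facets of $K$ generate a finite group. If this group has $m$ mirrors, then $w\ge m$. If $w=m$, then $P$ is a constant multiple of the product of the linear forms defining the mirrors.

**Lemma 6 (Runtime in a Union of Chambers).** Suppose that $K=K_0$ and that the reflections in the facets of $K$ generate a finite group with $m$ mirrors.

1. If $K$ is not a chamber, then $m\ge2$ and $\mathbb E(T^{(m-1)/2})=\infty$.
2. If $K$ is a chamber, then $\mathbb E(T^{m/2})=\infty$ and $\mathbb P(T>n)=O(n^{-m/2})$. Moreover, $\Psi$ is integrable and $\mathbb E(\Psi_T)<\Psi_0$.

*Proof of Theorems 1 and 2.* In Theorem 1, (3) implies (2) by Lemma 2, and (2) implies (1) by dominated convergence.

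Now let $M$ be integrable with $\mathbb E(T^{w/2})=\infty$. Then $T$ is heavy and $w\ge1$. By Lemma 3, $K=K_0$ and every facet normal divides $P$. Lemma 5 gives a finite group with $m\le w$ mirrors, and Lemma 4 gives $\mathbb E(T^{(w-1)/2})<\infty$. By Lemma 6, this is possible only if $K$ is a chamber and $w=m$. So the loop is a Coxeter loop, and $P=\lambda\psi$ with $\lambda\ne0$.

The invariant $M-\lambda\Psi$ has weight less than $m$. It satisfies **dui** by Lemma 2 and the tail bound in Lemma 6. Therefore
$$M_0-\mathbb E(M_T)=\lambda\big(\Psi_0-\mathbb E(\Psi_T)\big)\neq0 .$$
This shows that (1) implies (3) in Theorem 1. It also proves the first part of Theorem 2 and the stated form of integrable invariants. The remaining claims follow from Theorem 1 and Lemma 6. ∎

## 5 Examples and Limits of the Classification

**Example 2.** In Figure 1, $K=K_0$ is the positive quadrant. Its opening angle in our inner product is $\alpha=\arccos(-\rho)$. By [11, Theorem 1], $\mathbb P(T>n)$ has order $n^{-\pi/(2\alpha)}$, so $T$ is heavy. By Theorem 2, an integrable unsound invariant exists exactly when $\alpha=\pi/m$ for an integer $m\ge2$. For $m=3$, the polynomial $xy(x+y)$ is one.

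The invariant $xy-\rho k$ has weight 2. It is sound for $\rho<0$, integrable but unsound for $\rho=0$, and not integrable for $\rho>0$. For comparison, [1, Theorem 3] needs $\mathbb E(T^3)<\infty$ here, that is, $\rho<-\sqrt3/2$.

If we replace the conjunct $y>0$ by $\mathit{acc}\ge0$, the new wall has order 1 and $K\ne K_0$. Then every integrable invariant is sound, for every $\rho$.

**Theorem 3 (Sharpness).** Under each of the following relaxations of Definition 1, some almost surely terminating loop has a sound polynomial invariant that violates **dui**:

1. the samples may be discrete;
2. the guard may contain disjunctions;
3. the eigenvalues need only satisfy $|\lambda|\le1$.

*Proof.* If $M$ satisfies **dui**, then $M_{\min(k,T)}=\mathbb E(M_T\mid\mathcal F_k)$. The first two examples violate this identity.

(1) Start from $x=1$ and add fair $\pm1$ steps while $x>0$. The invariant $M=x^3-3kx-x$ has $M_0=M_T=0$. However, $M_2=-6$ on the run $1,2,1$.

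(2) Start from $x=x'=0$. In each step, set $x':=x$ and then add a standard normal sample to $x$. Take the guard $(x\ge0\wedge x'\ge0)\vee(x\le0\wedge x'\le0)$, so that the loop stops at the first change of sign. The invariant $x$ is integrable as in Example 1, and sound by symmetry. However, $x^{[T]}$ and $x^{[1]}$ almost surely have opposite signs.

(3) Extend Example 1 by a variable $u$, initially 0, that holds a fresh $\mathrm{Uniform}(0,1)$ sample. Add deterministic variables that compute $v^{[k]}=k^4(1-\cos2\pi\vartheta k)$; this needs the eigenvalues $1$ and $e^{\pm2\pi i\vartheta}$. Take the guard $x>0\wedge u\le\frac12+v$. Then $T=\min(\sigma,\tau)$, where $\sigma$ and $\tau$ are the independent first failure times of the two conjuncts, and
$$\mathbb P(\tau>n)=\prod_{k=1}^n\min\big(1,\tfrac12+v^{[k]}\big).$$

This probability is continuous in $\vartheta$. So the set of $\vartheta$ with $\sum_n\mathbb P(\tau>n)/n=\infty$ is a $G_\delta$ set. It contains all quadratic irrationals, because $v^{[k]}\to\infty$ for them. The set of $\vartheta$ with $v^{[k]}<\frac14$ for infinitely many $k$ is a $G_\delta$ set containing all rationals. By Baire's theorem, some $\vartheta$ lies in both sets. For this $\vartheta$, $\tau$ is almost surely finite.

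For every $n$ we have $\mathbb E(x^{[\min(\sigma,n)]})=1$ and $\mathbb E|x^{[\min(\sigma,n)]}|\le1+2\,\mathbb E|x^{[\sigma]}|$. Conditioning on $\tau$ shows that $x$ is sound. The classical bound $\mathbb P(\sigma>n)\ge cn^{-1/2}$ and Harris's inequality for increasing events give $\mathbb P(\sigma>n,\ x^{[n]}\ge\sqrt n)\ge c'n^{-1/2}$. Hence
$$\mathbb E\max_{k\le T}x^{[k]}\ \ge\ \sum_{n\ge1}(\sqrt n-\sqrt{n-1})\,c'n^{-1/2}\,\mathbb P(\tau>n)=\infty.\qquad∎$$

## 6 Related Work

The preconditions of [1, 2, 3] are sufficient conditions for the OST. Hark et al. [4] characterise inductive lower bounds on nonnegative expectations by uniform integrability. For a nonnegative martingale, $\mathbb E(M_T)=M_0$ implies uniform integrability by Scheffé's lemma, but not domination. For signed martingales it implies neither in general.

Lemma 2 is a routine application of Burkholder's inequalities [5]. Comparisons between maxima and stopping times go back to Burkholder and Gundy [7], and Chow, de la Peña and Teicher [8] give sufficient runtime moments for multilinear martingales. Klass and de la Peña [9] express the defect $M_0-\mathbb E(M_T)$ of a general integrable stopped martingale as a limit. Theorem 2 determines when this defect is nonzero for admissible loops. The closest predecessor of Lemma 3 that we know is Burkholder's work [6]. It deduces moments of a Brownian stopping time from moments of the norm of the stopped position, with an extra condition in the plane.

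For random walks in Weyl chambers, the existence of the exception is known. The defect of the Vandermonde martingale and its relatives is the positive harmonic function of [10, 11, 12, 13]. Those papers give exact tail asymptotics for random walks, under weaker moment assumptions than ours. Harmonic polynomials and exit moments in planar cones are computed in [14].

Gohier, Humbert and Raschel [15] show that polyhedral nodal domains are Weyl chambers. Humbert and Raschel [16] apply this to discrete harmonic polynomials that vanish on the boundary of an orthant and have a positive dominant term. The reflection argument in Lemma 5 is taken from these papers. Our invariants are not assumed to vanish on the boundary or to have a sign, and they may involve time and integrated variables. To our knowledge, the new points are that integrability of an unsound invariant forces the chamber structure, that the exception is unique, and that soundness therefore implies **dui**.

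## 7 Conclusion

For almost surely terminating admissible loops, **dui** describes the sound polynomial invariants exactly. The only integrable invariants that it rejects come from one martingale attached to a Weyl chamber. We do not give a procedure that decides whether the runtime is heavy, or whether a given invariant is integrable. It also remains open whether Theorem 1 holds for irrational rotations with algebraic eigenvalues, since our counterexample uses a generic angle.

## References

1. A. Schreuder, L. Winkler, L. Kovács, C.-H. L. Ong. Polynomial invariants for probabilistic transition systems with unbounded support. arXiv:2609.02446 (2026).
2. P. Wang, H. Fu, A. K. Goharshady, K. Chatterjee, X. Qin, W. Shi. Cost analysis of nondeterministic probabilistic programs. PLDI (2019).
3. D. Wang, J. Hoffmann, T. Reps. Central moment analysis for cost accumulators in probabilistic programs. PLDI (2021).
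4. M. Hark, B. L. Kaminski, J. Giesl, J.-P. Katoen. Aiming low is harder: induction for lower bounds in probabilistic program verification. POPL (2020).
5. D. L. Burkholder. Distribution function inequalities for martingales. Ann. Probab. 1 (1973).
6. D. L. Burkholder. Exit times of Brownian motion, harmonic majorization, and Hardy spaces. Adv. Math. 26 (1977).
7. D. L. Burkholder, R. F. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. Acta Math. 124 (1970).
8. Y. S. Chow, V. H. de la Peña, H. Teicher. Wald's equation for a class of denormalized U-statistics. Ann. Probab. 21 (1993).
9. M. J. Klass, V. H. de la Peña. Beyond Wald's equation and the optional sampling theorem. arXiv:2601.17175 (2026).
10. P. Eichelsbacher, W. König. Ordered random walks. Electron. J. Probab. 13 (2008).
11. D. Denisov, V. Wachtel. Random walks in cones. Ann. Probab. 43 (2015).
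12. W. König, P. Schmid. Random walks conditioned to stay in Weyl chambers of type C and D. Electron. Commun. Probab. 15 (2010).
13. D. Denisov, W. FitzGerald, K. Zhang. Random walks in Weyl chambers. arXiv:2510.22808 (2025).
14. D. Denisov, N. Elizarov, V. Wachtel. Harmonic polynomials and other exactly computable characteristics for 2-dimensional random walks in cones. arXiv:2601.03866 (2026).
15. L. Gohier, E. Humbert, K. Raschel. Enumeration of walks in multidimensional orthants and reflection groups. arXiv:2501.05654 (2025).
16. E. Humbert, K. Raschel. Discrete harmonic polynomials in multidimensional orthants. arXiv:2505.19622 (2025).
17. J. E. Humphreys. Reflection Groups and Coxeter Groups. Cambridge University Press (1990).
18. H. S. M. Coxeter. Discrete groups generated by reflections. Ann. of Math. 35 (1934).

## A Proofs of Section 3

The letters $c$ and $C$ denote positive constants that do not depend on the time indices. They may change from line to line.

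*Proof of Lemma 1.* Consider the operator $\mathcal Pf(\vec x,k)=\mathbb Ef(A\vec x+\vec b+B\vec r^{[1]},k+1)$ on polynomials of bounded degree. On terms of top degree it acts as the substitution $\vec x\mapsto A\vec x$. It preserves the subspace of polynomials in $(\vec x_c,k)$. On the quotient by this subspace, each eigenvalue is a product of eigenvalues of $A$ with at least one factor of modulus less than 1. The $q$ polynomials that make up $p$ are fixed by $\mathcal P^q$, so they vanish in the quotient. Thus they do not depend on $\vec x_s$.

Substituting (1) gives polynomials $p_i$ with $p_i=\mathcal T_ip_{i+1}$, where indices are taken modulo $q$ and
$$\mathcal T_if(t,y)=\mathbb Ef(t+1,e^Ny+\xi_{i+1}).$$
By Taylor's formula and $\mathbb E\xi_{i+1}=0$, the operator $\mathcal T_i$ equals $I+L_i$ plus terms that lower the weight by at least 3. Here $L_i$ is $L$ with $\Gamma$ replaced by $\mathrm{Cov}\,z(\xi_{i+1})$, and it lowers the weight by 2. So all $p_i$ have the same leading form $P$, of weight $w$ say. The part of weight $w-2$ in $(\mathcal T_0\cdots\mathcal T_{q-1}-I)p_0=0$ is $\sum_iL_iP=qLP$. ∎

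*Proof of Lemma 2.* From $Y_k=\sum_{i\le k}e^{(k-i)N}\xi_i$ we get
$$y_{a,j}(Y_k)=\sum_{l=0}^j\ \sum_{i=1}^k\frac{(k-i)^l}{l!}\,y_{a,j-l}(\xi_i).\tag{2}$$
Summation by parts bounds the $l$-th inner sum by $Ck^lH_k$. This proves the first claim. It follows that a polynomial of weight $w$ in $(k,Y_k)$ is $O((1+H_k)^w)$.

For a martingale $f$ with $f_0=0$ and differences $d_i$, Burkholder's inequalities [5, §§20–21] state that
$$\mathbb E\sup_k|f_k|^s\le C_s\,\mathbb E\Big(\sum_i\mathbb E(d_i^2\mid\mathcal F_{i-1})\Big)^{s/2}+C_s\,1_{\{s>2\}}\,\mathbb E\sum_i|d_i|^s .$$
Apply this to each coordinate of $d_i=\xi_i1_{\{i\le\sigma\}}$. Both terms are at most $C_s\mathbb E(\sigma^{s/2})$. Finally, $C(1+H_T)^w$ dominates a stopped invariant of weight $w$. ∎

## B Long Runs

From now on the loop is admissible, and $T$ is almost surely finite and heavy. A sequence is *negligible* if it is $O(n^{-s})$ for every $s$. We write $\mathrm{negl}(n)$ for such a sequence. Put $u_n=\mathbb P(T>n)$. Heaviness means that $u_n$ is not negligible.

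There is $\theta\in(0,1)$ such that
$$|W_{k+l}|\le C\theta^l|W_k|+C\sum_{i=1}^l\theta^{l-i}\big(1+|\vec r^{[k+i]}|\big).\tag{3}$$
In particular, $W_k$ is bounded in every $L^s$.

**Lemma 7 (Noncritical Walls).** The probability that a noncritical wall is violated at time $k$ is negligible in $k$. There is at least one critical wall, so $K\ne\mathbb R^d$.

*Proof.* Fix a noncritical wall, and let $k$ range over its residue class.

Suppose first that $\deg g\ge1$. By Lemma 2 and (3), $f(Y_k)+f'(W_k)$ is $O(k^{\deg g-1/2})$ in every $L^s$. So, up to a negligible probability, $\ell(\vec x^{[k]})$ has the sign of the leading coefficient of $g$. This sign is positive, since otherwise $u_k$ would be negligible.

In the remaining case, $g$ is constant and $f=0$. Then
$$\ell(\vec x^{[k]})=g_0+\epsilon_k+\sum_{j<k}\beta_j\cdot\vec r^{[k-j]},$$
with a constant $g_0$ and deterministic $\epsilon_k=O(\theta^k)$ and $\beta_j=O(\theta^j)$. If all $\beta_j$ vanish, the wall is deterministic. It is then never violated, because $T$ is unbounded.

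Otherwise, $\Xi=g_0+\sum_{j\ge0}\beta_j\cdot\vec r^{[j+1]}$ has a bounded density. For $l\le k$, put $\Xi_{k,l}=g_0+\sum_{j<l}\beta_j\cdot\vec r^{[k-j]}$. This variable is within $O(\theta^l)$ of $\ell(\vec x^{[k]})$ in $L^1$, and a copy of it is within $O(\theta^l)$ of $\Xi$ in $L^1$. If $\mathbb P(\Xi<0)=0$, then taking $l=k$ gives
$$\mathbb P\big(\ell(\vec x^{[k]})\le0\big)\le\mathbb P(\Xi\le2\theta^{k/2})+C\theta^{k/2}\le C\theta^{k/2}.$$

Suppose instead that $\mathbb P(\Xi<0)>0$. Then $\mathbb P(\Xi_{k,l}<-c)\ge c$ for all large $l$. Take $l=q\lfloor\sqrt n\rfloor$ and times $k\in[l,n]$ spaced $l$ apart. The corresponding variables $\Xi_{k,l}$ are independent, so $u_n\le(1-c)^{c\sqrt n}+Cn\theta^l$. This contradicts heaviness.

Finally, if there were no critical wall, then $u_n=\mathbb P(n<T<\infty)$ would be negligible. ∎

**The regular event.** In the rest of the paper, $n$ ranges over $\mathbb D=\{q2^i:i\ge1\}$, and estimates are meant for large $n$. Fix $\eta>0$ so small that $4\eta s\le1$ for $s=1$ and for each of the finitely many weights $s$ that occur below. Let $G_n$ be the event that, for all $k\ge n/2$,
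$$H_k\le k^{1/2+\eta},\qquad\max_{i\le k}\big(|\vec r^{[i]}|+|W_i|\big)\le k^\eta,$$
and no noncritical wall is violated at time $k$.

By Markov's inequality and Lemmas 2 and 7, $\mathbb P(G_n^c)$ is negligible. By the Cauchy–Schwarz inequality, an event of negligible probability contributes a negligible amount to the expectation of any variable bounded by a polynomial in $H_{2n}$.

Consider a critical wall of order $j$ with form $F$, and fix $C_0\ge2$. On $G_n$, for $k\le C_0n$,
$$|\ell(\vec x^{[k]})-F(Y_k)|\le Cn^{j+\eta},\qquad|F(Y_{k+1})-F(Y_k)|\le Cn^{j+\eta},\tag{4}$$
where the first bound is for $k$ in the residue class of the wall. The wall is tested every $q$ steps and $Y_0=0$. Hence, on $G_n$,
$$F(Y_k)\ge-Cn^{j+\eta}\qquad\text{for all }k\le\min(T,C_0n).\tag{5}$$

**The scaling limit.** Let $\Lambda_n:U\to U$ divide $y_{a,j}$ by $n^{j+1/2}$. Take $y\in U$ and a continuous path $\omega:[1,\infty)\to\mathbb R^d$ with $\omega(1)=0$. Define the path $\gamma=\gamma_{y,\omega}$ in $U$ by
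$$\gamma(1)=y,\qquad z(\gamma(t))=z(y)+\omega(t),\qquad\tfrac{d}{dt}y_{a,j}(\gamma)=y_{a,j-1}(\gamma)\quad(j\ge1).$$

We have $\Lambda_nY_{n+k}=e^{(k/n)N}\Lambda_nY_n+\Lambda_nY'_k$, where $Y'$ is a copy of $Y$ independent of $\mathcal F_n$. Apply Donsker's theorem to blocks of $q$ steps, and sum by parts in (2). This shows that $\Lambda_nY'_{\lfloor n(t-1)\rfloor}$ converges in law, uniformly on compact intervals, to $\gamma_{0,\omega}(t)$ with $\omega$ a standard Brownian motion started at time 1.

Wiener measure has full support. So for all $y$, $\omega$, $t_1>1$ and $\varepsilon>0$, there are $c>0$ and a neighbourhood of $y$ such that
$$\mathbb P\Big(\sup_{1\le t\le t_1}|\Lambda_nY_{\lfloor nt\rfloor}-\gamma_{y,\omega}(t)|<\varepsilon\ \Big|\ \mathcal F_n\Big)\ge c\tag{6}$$
whenever $n$ is large and $\Lambda_nY_n$ lies in this neighbourhood.

Let $\mathcal K\subseteq U$ be the open cone on which the forms of all critical walls are positive. For $Q\subseteq\mathcal K$, put $u_n^Q=\mathbb P(T>n,\ \Lambda_nY_n\in Q)$.

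**Lemma 8 (Surviving Runs Avoid the Boundary).**

1. Let $\mathcal L$ be a finite set of nonzero linear forms on $U$, each homogeneous in weight. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$,
$$\mathbb P\Big(T>n,\ \min_{F\in\mathcal L}|F(\Lambda_nY_n)|<\delta\Big)\le\varepsilon u_{n/2}.$$
2. For every $s>0$ there is a compact set $Q\subseteq\mathcal K$ such that $\sum_{n\in\mathbb D}n^{s/2}u_n^Q<\infty$ implies $\mathbb E(T^{s/2})<\infty$.

In particular, $\mathcal K$ and $K_0$ are nonempty.

*Proof.* (1) The variable $F(\Lambda_nY_n)$ is the sum of an $\mathcal F_{n/2}$-measurable term and an independent term. The latter converges in law to a nondegenerate normal variable, so its distribution functions converge uniformly. For small $\delta$ and large $n$, it therefore lies in any given interval of length $2\delta$ with probability at most $\varepsilon/|\mathcal L|$. Now use $\{T>n\}\subseteq\{T>n/2\}$.

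(2) By Lemma 2, $|\Lambda_nY_n|\le C_1H_n/\sqrt n$. Apply the first part to the forms of the critical walls. Let $Q$ be the set where all these forms are at least $\delta$ and $|y|\le C_1\lambda$. By (5),
$$u_n\le\varepsilon u_{n/2}+u_n^Q+\mathbb P(T>n,\ H_n>\lambda\sqrt n)+\mathrm{negl}(n).$$
For $J\in\mathbb D$, put $\Sigma_J=\sum_{n\in\mathbb D,\,n\le J}n^{s/2}u_n$. Summing a geometric series gives
$$\sum_{n\in\mathbb D,\,n\le J}n^{s/2}\,1\{T>n,\ H_n>\lambda\sqrt n\}\le C\lambda^{-s}H^s_{\min(T,J)} .$$
By Lemma 2, the right side has expectation at most $C_2\lambda^{-s}(1+\Sigma_J)$, with $C_2$ independent of $\varepsilon$, $\lambda$ and $J$. Hence
$$\Sigma_J\le\big(2^{s/2}\varepsilon+C_2\lambda^{-s}\big)\Sigma_J+\sum_{n\in\mathbb D}n^{s/2}u_n^Q+C.$$
Choose $\varepsilon$ and $\lambda$ so that the factor in brackets is at most $1/2$. If the series converges, then $\Sigma_J$ is bounded, and so $\mathbb E(T^{s/2})<\infty$.

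If $\mathcal K$ were empty, all moments of $T$ would be finite. Finally, $z(\mathcal K)\subseteq K_0$. ∎

**Lemma 9 (Generic Exits).** Let $R(t,y)$ be a polynomial that is homogeneous of weight $s$. Assume one of the following:

- (a) $K\ne K_0$, and $R$ is not divisible by the form of any critical wall of order at least 1;
- (b) $R$ is not divisible by some facet normal $\nu$.

Then for every compact $Q\subseteq\mathcal K$ there are $c,C>0$ such that the event
$$\mathcal E_n=G_n\cap\big\{\Lambda_nY_n\in Q,\ \ n+q\le T\le Cn,\ \ |\Lambda_nY_T|\le C,\ \ |R(T,Y_T)|\ge cn^{s/2}\big\}$$
has probability at least $c\,u_n^Q-\mathrm{negl}(n)$.

*Proof.* Fix $y\in\mathcal K$. We construct a path from $y$ that first leaves $\mathcal K$ transversally, at a point where $R\ne0$.

In case (a), some wall of order at least 1 has a normal that is negative at a point $z_*\in K_0$. Take $\omega(t)=(t-1)z_*$. Along $\gamma_{y,\omega}$, all forms of order 0 stay positive. The form of the chosen wall is a polynomial in $t$ with negative leading coefficient, so it is negative at some time $t_1$. Let $\mathcal B\subseteq\mathbb R\times U$ be the union, over the forms $F$ of order at least 1, of the sets $\{F=0,\ R\cdot(F\circ N)=0\}$.

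In case (b), take $z_*$ in the relative interior of the facet, and let $\omega(t)=\lambda(t-1)(z_*-z(y))$. Take $\lambda$ large and $t_1$ slightly greater than $1+1/\lambda$. The coordinates with $j\ge1$ change by $O(1/\lambda)$ on $[1,t_1]$. So $\nu$ decreases linearly to a negative value, while all forms that are not positive multiples of $\nu$ stay positive. Let $\mathcal B=\{\nu=0,\ R=0\}$.

In both cases, $\mathcal B$ is an algebraic set of codimension at least 2. We perturb the path to avoid it. The functionals $\omega\mapsto\omega(2)$ and $\omega\mapsto\int_1^2(2-t)^{j-1}\omega(t)\,dt$, for $j\ge1$, are linearly independent on real polynomials vanishing at 1. Let $\Theta$ be the space of polynomial paths that vanish at 1 and have degree below a sufficiently large bound. Then $\omega'\mapsto\gamma_{0,\omega'}(t)$ maps $\Theta$ onto $U$ for $t=2$. By rescaling $t-1$, it does so for every $t>1$. Thus
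$$(t,\omega')\mapsto\big(t,\gamma_{y,\omega+\omega'}(t)\big)$$
is a submersion on $(1,\infty)\times\Theta$. The preimage of $\mathcal B$ has dimension less than $\dim\Theta$, so its projection to $\Theta$ is a null set.

Choose a small $\omega'$ outside this null set, and put $\gamma=\gamma_{y,\omega+\omega'}$. This path first leaves $\mathcal K$ at a time $t_*\in(1,t_1)$, with $R(t_*,\gamma(t_*))\ne0$. Some form $F$ vanishes at $t_*$ with negative derivative. In case (a), this holds because $\frac d{dt}F(\gamma)=F(N\gamma)\ne0$ there. In case (b), it holds for $F=\nu$ because $\omega'$ is small.

Choose $\tau\in(0,t_*-1)$ such that $R(t,\gamma(t))\ne0$ for $|t-t_*|\le\tau$, and $F(\gamma(t))<0$ for $t_*<t\le t_*+\tau$. Suppose that $T>n$, that $G_n$ holds, and that $\Lambda_nY_{\lfloor nt\rfloor}$ stays sufficiently close to $\gamma$ on $[1,t_*+\tau]$. By (4), no wall is violated up to time $(t_*-\tau)n$, and some wall is violated by time $(t_*+\tau)n$. The bounds on $T$, $Y_T$ and $R$ in $\mathcal E_n$ follow. Now apply (6), and cover $Q$ by finitely many of the neighbourhoods that it provides. ∎

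## C Proofs of Section 4

### C.1 Proof of Lemma 3

We first show that no form $F$ of order at least 1 divides $P$. Suppose that $P=F^lR$ with $l\ge1$ and $F\nmid R$. Since $F$ involves neither $t$ nor $z$,
$$0=LP=lF^{l-1}(F\circ N)R+F^lLR.$$
So $F$ divides $(F\circ N)R$. This is impossible, because $F\circ N$ is a nonzero linear form of lower weight than $F$.

Hence Lemma 9 applies with $R=P$. Take $Q$ from Lemma 8 with $s=w$. On $\mathcal E_n$ we have $|M_T|\ge cn^{w/2}-Cn^{(w-1)/2}$. Each run lies in boundedly many of the events $\mathcal E_n$, $n\in\mathbb D$. Therefore
$$\sum_{n\in\mathbb D}n^{w/2}u_n^Q\le C\big(1+\mathbb E|M_T|\big)<\infty,$$
and Lemma 8 gives the claim. ∎

### C.2 Proof of Lemma 4

We may assume that $w\ge2$. Let $\nu$ be a facet normal that divides $P$, and put $X_k=\nu(Z_k)$. At the times of the corresponding wall, $\ell(\vec x^{[k]})=g+X_k+f'(W_k)$ with $g$ constant.

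**Step 1: time spent near the wall.** Put $\varphi_k=(1+|W_k|)(1+|X_k|)^{-4}$. We claim that
$$\mathbb E\Big(\sum_{n\le k<T}\varphi_k\ \Big|\ \mathcal F_n\Big)\le C(1+\varphi_n).\tag{7}$$

Let $J_k=1+|X_k|+|W_k|$. Fix $h\ge1$, condition on $\mathcal F_k$, and suppose that $J_k\le h$. By (3) and Markov's inequality, there is $C_1$ such that, for each $l$,
$$\mathbb P\big(|g|+|X_k|+|f'(W_{k+l})|>C_1h\mid\mathcal F_k\big)\le\tfrac16 .$$
By the central limit theorem, there is $C_2$ such that $\mathbb P(X_{k+l}-X_k<-C_1h)\ge\frac13$ whenever $l\ge C_2h^2$. Choose the least such $l$ with $k+l$ in the residue class of the wall. Then the loop ends within $Ch^2$ further steps with probability at least $\frac16$.

Apply this at successive times with $J_k\le h$ that are more than $Ch^2$ apart. The conditional expected number of $k\in[n,T)$ with $J_k\le h$ is then at most $Ch^2$. Summing over $h=2^i$ gives
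$$\mathbb E\Big(\sum_{n\le k<T}J_k^{-4}\ \Big|\ \mathcal F_n\Big)\le C.\tag{8}$$

Next, (3) and the inequality $(1+|X_{k+l}|)^{-1}\le(1+|X_k|)^{-1}(1+|X_{k+l}-X_k|)$ give
$$\mathbb E(\varphi_{k+l}\mid\mathcal F_k)\le(1+|X_k|)^{-4}\big(C\theta^ll^2|W_k|+C_l\big)\qquad(l\ge1).$$
Fix $l$ with $C\theta^ll^2\le\frac14$. If $|W_k|\ge4C_l$, the right side is at most $\varphi_k/2$. Otherwise it is at most $CJ_k^{-4}$. So
$$\mathbb E\big(\varphi_{k+l}1_{\{T>k+l\}}\mid\mathcal F_k\big)\le\big(\tfrac12\varphi_k+CJ_k^{-4}\big)1_{\{T>k\}}.$$
Sum this over a finite range of $k\ge n$. Use (8), and use $\mathbb E(\varphi_{n+i}\mid\mathcal F_n)\le C\varphi_n$ for $i<l$. Absorbing the term with factor $\frac12$ and letting the range grow proves (7).

**Step 2: the overshoot cannot be cancelled.** Write $P=\nu^lR$ with $\nu\nmid R$. If $l\ge2$, then $LP$ is congruent to $\frac12l(l-1)|\nu|^2\nu^{l-2}R$ modulo $\nu^{l-1}$. This contradicts $LP=0$. So $P=\nu R$, where $R$ has weight $w-1$.

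Take $Q$ from Lemma 8 with $s=w-1$, and take $\mathcal E_n$ from Lemma 9(b). Write $p_i=\nu R+p_i'$, where $p_i'$ has weight at most $w-1$. Put
$$\chi_k=-p'_{k\bmod q}(k,Y_k)\big/R(k,Y_k),$$
with $\chi_k=0$ if the denominator vanishes. On $\mathcal E_n$,
$$M_T=R(T,Y_T)\,(X_T-\chi_T).$$

After division by $n^{(w-1)/2}$, the numerator and denominator of $\chi_k$ are polynomials in $(k/n,\Lambda_nY_k)$ with bounded coefficients. On $\mathcal E_n$, the denominator is at least $c$ in modulus at $k=T$, and $\Lambda_nY_T-\Lambda_nY_{T-q}=o(1)$ uniformly. So on $\mathcal E_n$ we have $|\chi_{T-q}|\le C_3$ and $\chi_T-\chi_{T-q}=o(1)$ uniformly.

Let $0<\varepsilon<1$. The increment $X_{k+q}-X_k$ is independent of $\mathcal F_k$. It is a nontrivial linear combination of independent samples, so it has a bounded density and finite moments. Hence, on $\{|\chi_k|\le C_3\}$,
$$\mathbb P\big(|X_{k+q}-\chi_k|\le\varepsilon\mid\mathcal F_k\big)\le C\min\big(\varepsilon,(1+|X_k|)^{-8}\big)\le C\sqrt\varepsilon\,\varphi_k .$$

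The event $\mathcal E_n$ is contained in the $\mathcal F_n$-measurable event $\{T>n,\ \Lambda_nY_n\in Q,\ |W_n|\le n^\eta\}$. On the latter, $X_n\ge c\sqrt n$, so $\varphi_n\le1$ for large $n$. Summing over the possible values $k=T-q\ge n$ and using (7), we obtain
$$\mathbb P\big(\mathcal E_n,\ |X_T-\chi_{T-q}|\le\varepsilon\big)\le C\sqrt\varepsilon\,u_n^Q .$$

Fix $\varepsilon$ so small that this is at most half of the term $c\,u_n^Q$ in Lemma 9. On the rest of $\mathcal E_n$ we have $|M_T|\ge c\,\varepsilon\, n^{(w-1)/2}/2$ for large $n$. As in Section C.1, integrability of $M_T$ gives $\sum_{n\in\mathbb D}n^{(w-1)/2}u_n^Q<\infty$. Lemma 8 finishes the proof. ∎

### C.3 Proof of Lemma 5

Write $P=\sum_\mu\mu\,P_\mu(z)$, where $\mu$ ranges over the monomials in $t$ and the coordinates with $j\ge1$. Choose $\mu$ of maximal weight with $P_\mu\ne0$. Every term of $L$ other than $\frac12\Delta$ lowers the weight of the factor $\mu$. So $LP=0$ implies $\Delta P_\mu=0$.

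The polynomial $P_\mu$ vanishes on every facet hyperplane. By the Schwarz reflection principle, it is odd under each facet reflection. Hence $P_\mu\circ\sigma=(\det\sigma)P_\mu$ for every $\sigma$ in the group generated by these reflections.

The zero set of $P_\mu$ contains only finitely many hyperplanes. So the orbits of the unit vectors normal to the facets form a finite set. The group fixes the orthogonal complement of this set pointwise, and is therefore finite.

Finally, $P_\mu$ vanishes on all $m$ mirrors, so it is divisible by the product of their linear forms. Thus $w\ge\deg P_\mu\ge m$. If $w=m$, then $\mu=1$ and $P=P_\mu$ is a constant multiple of this product. ∎

### C.4 Proof of Lemma 6

**Step 1: runs end near a facet.** By Farkas' lemma and $K=K_0$, every normal is a nonnegative combination of facet normals. So by (5), on $G_n$,
$$\nu(Z_k)\ge-Cn^\eta\qquad\text{for every normal }\nu\text{ and all }k\le\min(T,2n).\tag{9}$$

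Suppose that $G_n$ holds, that $n<T\le2n$, and that a wall of order $j\ge1$ is violated at time $T$. Let $\nu$ be its normal, and put $X_i=\nu(Z_i)$. By (4), (2) and summation by parts,
$$\sum_{i<T}\frac{(T-i)^j-(T-i-1)^j}{j!}\,X_i\le Cn^{j+\eta}.$$
The coefficients lie in $[0,Cn^{j-1}]$, and they are at least $cn^{j-1}$ for $i\le n/2$. Together with (9), this gives $\sum_{i\le n/2}|X_i|\le Cn^{1+\eta}$. So at least $n/4$ indices $i\le n$ satisfy $|X_i|\le h$, where $h=4Cn^\eta$.

By the Berry–Esseen theorem, $\mathbb P(|X_{k+i}|\le h\mid\mathcal F_k)\le Ch/\sqrt{i+1}$. Conditioning successively shows that the number of such indices has $l$-th moment at most $l!\,(Ch\sqrt n)^l$, for every $l$. Hence the event under consideration has negligible probability. We remove it from $G_n$.

On $G_n\cap\{n<T\le2n\}$, the violated wall now has order 0, and its normal is at most $Cn^\eta$ at $Z_T$. Write this normal as a nonnegative combination of facet normals and use (9). We obtain
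$$|\nu(Z_T)|\le Cn^\eta\qquad\text{for some facet normal }\nu.\tag{10}$$

**Step 2: subharmonic polynomials.** For a chamber $\mathcal C$, let $\Phi_{\mathcal C}$ be the set of the $m$ unit linear forms that vanish on a mirror and are positive on $\mathcal C$. We use the following standard facts [17, Chapters 1 and 3]. If $\alpha\in\Phi_{\mathcal C}$ vanishes on a facet of $\mathcal C$, then the reflection in $\ker\alpha$ permutes $\Phi_{\mathcal C}\setminus\{\alpha\}$. The product of $\Phi_{\mathcal C}$ is alternating and divides every alternating polynomial. It is therefore harmonic, since its Laplacian is alternating of lower degree.

Every chamber is either contained in $K$ or disjoint from it. Put $s=m$ if $K$ is a chamber, and $s=m-1$ otherwise. To each chamber $\mathcal C\subseteq K$ we attach an open cone $D$ and a product $h$ of $s$ elements of $\Phi_{\mathcal C}$, such that
$$\mathcal C\subseteq D\subseteq K,\qquad h>0\ \text{ and }\ \Delta h\ge0\ \text{ on }D,\qquad h=0\ \text{ on }\partial D.$$

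If $K$ is a chamber, take $D=K$ and $h=\psi$.

Otherwise, $\mathcal C$ has a facet whose form $\alpha\in\Phi_{\mathcal C}$ is not proportional to a facet normal of $K$. In particular, $m\ge2$. Let $h$ be the product of $\Phi_{\mathcal C}\setminus\{\alpha\}$, and let $D$ be the cone on which all its factors are positive. Up to positive scalars, these factors include all facet normals of $K$, so $D\subseteq K$.

On $D$, the function $h$ is log-concave and invariant under the reflection in $\ker\alpha$. Hence $\alpha\,\partial_\alpha h\le0$ on $D$, where $\partial_\alpha$ is the derivative along the unit vector dual to $\alpha$. Since $0=\Delta(\alpha h)=\alpha\Delta h+2\partial_\alpha h$, we get $\Delta h\ge0$ on $D$.

**Step 3: two inequalities.** Summing over the pairs $(D,h)$, put
$$v_n=\sum_{(D,h)}\mathbb E\big(h(Z_n);\ Z_n\in D,\ T>n\big).$$
We first show that
$$v_{2n}\ge v_n-Cn^{s/2-1/4}u_n-\mathrm{negl}(n).\tag{11}$$

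Fix $(D,h)$ and work on the event $\{Z_n\in D,\ T>n\}$. Let $\tau$ be the first multiple of $q$ after $n$ such that $\tau\ge T$, or $Z_\tau\notin D$, or $\tau=2n$. For multiples $k$ of $q$, Taylor's formula gives
$$\mathbb E\big(h(Z_{k+q})-h(Z_k)\mid\mathcal F_k\big)=\tfrac q2\Delta h(Z_k)+h'(Z_k),$$
where $h'$ is a polynomial of degree at most $s-3$, and $h'=0$ if $s<3$. Before time $\tau$, the first term is nonnegative. On $G_n$, the terms $|h'(Z_k)|$ sum to at most $Cn^{s/2-1/4}$.

If $T>\tau$ and $Z_\tau\in D$, then $\tau=2n$, and $h(Z_\tau)$ is counted in $v_{2n}$. Otherwise, on $G_n$, the point $Z_{\tau-q}\in D$ is within $Cn^\eta$ of the complement of $D$. This follows from the bound on the steps if $Z_\tau\notin D$, and from (10) if $T\le\tau$. So $Z_\tau$ is within $Cn^\eta$ of $\partial D$, and
$$|h(Z_\tau)|\le Cn^{\eta+(s-1)(1/2+\eta)}\le Cn^{s/2-1/4}.$$
Optional stopping at the bounded time $\tau$ now gives (11).

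Next, apply Lemma 8(1) to the forms of the mirrors. Suppose that $G_n$ holds, that $T>n$, and that all these forms have modulus at least $\delta\sqrt n$ at $Z_n$. By (9), $Z_n$ lies in a chamber contained in $K$. For the pair attached to this chamber, $h(Z_n)\ge\delta^sn^{s/2}$. So for every $\varepsilon>0$,
$$u_n\le\varepsilon u_{n/2}+C_\varepsilon n^{-s/2}v_n+\mathrm{negl}(n).$$
Taking $\varepsilon<2^{-\beta}$ and iterating, we get, for every $\beta\ge0$,
$$v_n=O(n^{s/2-\beta})\quad\Longrightarrow\quad u_n=O(n^{-\beta}).\tag{12}$$

**Step 4: the infinite moments.** We claim that
$$\text{if }u_n=O(n^{-s/2}),\text{ then }v_n\text{ does not tend to }0.\tag{13}$$
Suppose that $v_n\to0$ and that $u_n=O(n^{-\beta})$ for some $\beta\ge s/2$. Summing (11) over $n,2n,4n,\dots$ gives $v_n=O(n^{s/2-\beta-1/4})$. By (12), $u_n=O(n^{-\beta-1/4})$. Repeating this argument shows that $u_n$ is negligible, which contradicts heaviness. This proves (13).

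If $\mathbb E(T^{s/2})$ were finite, we would have $u_n=O(n^{-s/2})$. By Lemma 2, we would also have $v_n\le C\,\mathbb E(H_T^s;\ T>n)\to0$. So $\mathbb E(T^{s/2})=\infty$. This proves the first part of the lemma and the first claim of the second part.

**Step 5: the chamber.** Now let $K$ be a chamber, so that $s=m$. We have $\Psi_k=\psi(Z_k)+O((1+H_k)^{m-1})$. On $G_n$, one factor of $\psi$ is $O(n^\eta)$ at $Z_T$ if $n<T\le2n$, by (10). By (9), the same holds at $Z_n$ if $T>n$ and $Z_n\notin K$. Therefore
$$\mathbb E\big(|\Psi_T|;\ n<T\le2n\big)+\big|v_n-\mathbb E(\Psi_n;\ T>n)\big|\le Cn^{m/2-1/4}u_n+\mathrm{negl}(n).\tag{14}$$
Optional stopping at $\min(T,n)$ gives
$$\mathbb E(\Psi_n;\ T>n)=\Psi_0-\mathbb E(\Psi_T;\ T\le n).\tag{15}$$

Suppose that $u_n=O(n^{-\beta})$ with $\beta\ge0$. Then (14) and (15) give $v_n=O(1+n^{m/2-\beta-1/5})$. By (12), $u_n=O(n^{-\min(m/2,\ \beta+1/5)})$. Starting from $\beta=0$, finitely many repetitions give $u_n=O(n^{-m/2})$. Since $u_n$ is decreasing, this bound extends from $\mathbb D$ to all $n$.

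The right side of (14) is now summable over $\mathbb D$, so $\Psi$ is integrable. By (14) and (15), $v_n\to\Psi_0-\mathbb E(\Psi_T)$. This limit is nonnegative because $v_n\ge0$, and it is nonzero by (13). Hence $\mathbb E(\Psi_T)<\Psi_0$. ∎
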